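# The exact rate of a projection-type method with accumulated cuts for generalized variational inequalities with dual solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a generalized variational inequality in $\mathbb R^n$, we study the iteration that projects the current point onto the intersection of the feasible set with all halfspaces generated so far. The mapping is assumed to be bounded and to have a dual solution. In place of an Armijo search, each new cut must attain a fixed fraction of the dual gap at the current point. No monotonicity, continuity or error bound is assumed. We prove that the iterates converge to a dual solution. For fixed $n$, the worst-case number of iterations until the dual gap first falls to $\varepsilon$ has the exact order
$$\big(\log(1/\varepsilon)\big)^{1+n(n-1)/2}.$$
The lower bound already holds for Lipschitz single-valued mappings on a ball and deepest cuts. The same order is exact for Polyak's method with full memory for Lipschitz convex minimization with known optimal value.

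Keywords: Projection method, generalized variational inequality, dual solution, dual gap function, rate of convergence.

2020 MSC: 90C33, 90C25, 65K15.

## 1. Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F:C\rightrightarrows\mathbb R^n$ has nonempty values. The generalized variational inequality GVI$(F,C)$ asks for $x^*\in C$ and $\xi\in F(x^*)$ with $\langle\xi,y-x^*\rangle\ge0$ for all $y\in C$. A point $x^*\in C$ is a *dual solution* if
$$\langle\xi,y-x^*\rangle\ge0\qquad\text{for all }y\in C,\ \xi\in F(y).$$
The set $\mathrm{SOL}_D(F,C)$ of dual solutions is the zero set in $C$ of the *dual gap function*
$$G(x)=\sup\{\langle\xi,x-y\rangle:\ y\in C,\ \xi\in F(y)\}.$$

Every pair $z\in C$, $\xi\in F(z)$ gives a halfspace $\{x:\langle\xi,x-z\rangle\le0\}$ containing all dual solutions. This fact underlies the extragradient method [8] and the method of Solodov and Svaiter [14]. To dispense with monotonicity, Ye and He [15] retained all the halfspaces $H_j$ and used the step
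$$x^{k+1}=P_{C\cap H_0\cap\dots\cap H_k}(x^k).\tag{1.1}$$
Zhu and Tang [16] extended this method to continuous set-valued mappings; see also [3]. They remarked that retaining the cuts should accelerate convergence. They also asked whether the limit is a dual solution, noting that this would give at least a sublinear rate.

Step (1.1) is classical in convex minimization as well. It occurs in Polyak's method with memory [6, 12] and, with a varying level, in the level method [9]. The standard analysis gives $O(\varepsilon^{-2})$ iterations, and linear convergence under sharpness [6]. In fixed dimension, the finite length of self-contracted curves [5, 10] improves the first bound for (1.1) to $O(\varepsilon^{-1})$.

Ellipsoid methods behave differently. When a dual solution exists, they find approximate ordinary solutions with $\mathrm{poly}(n,\log(1/\varepsilon))$ oracle calls, for Lipschitz mappings [1] or given a resolvent [13]. These results give no information about (1.1).

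With Armijo cuts, the answer to the question in [16] is negative (Example 3.4). We therefore require each cut to attain a fixed fraction $\theta$ of $G(x^k)$. This is a global requirement, and some access beyond pointwise evaluation is unavoidable for a fast rate (Remark 3.2). For this method we determine the worst-case rate. Put
$$p(n)=1+\frac{n(n-1)}2 .$$
Suppose that $F$ is bounded by $L$ and that a dual solution lies within distance $R$ of $x^0$. Then the iterates converge to a dual solution, and some iterate satisfies $G(x^k)\le\varepsilon$ with
$$k\le K(n,\theta)\,\log^{p(n)}(2+LR/\varepsilon)$$
(Theorem 4.5). The exponent cannot be lowered in any dimension (Theorem 5.3).

Thus memory changes the worst case from order $\varepsilon^{-2}$ to a power of $\log(1/\varepsilon)$. The successive powers are $1,2,4,7,11,\dots$, so no bound polynomial in $n$ and $\log(1/\varepsilon)$ holds.

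For the upper bound, we split the trajectory into logarithmically many single steps and almost straight pieces. A Radon-type argument shows that such pieces can be nested at most $n(n-1)/2$ times. For the lower bound, we insert about $T^{n-1}$ small copies of an $(n-1)$-dimensional trajectory into an $n$-dimensional one, where $T$ has order $\log(1/\varepsilon)$.

## 2. Preliminaries

We write $P_X$ for the projection onto a nonempty closed convex set $X$. The *direction* of a vector $y\ne0$ is $y/\|y\|$. The following facts are standard.

**Lemma 2.1.** *The map $P_X$ is nonexpansive. If $\bar x=P_X(x)$ and $y\in X$, then $\langle\bar x-x,y-\bar x\rangle\ge0$ and*
$$\|\bar x-y\|^2\le\|x-y\|^2-\|x-\bar x\|^2.$$

**Definition 2.2.** A *run* of length $N$ in $C$ consists of points $x^0,\dots,x^N\in C$ and affine functions $h_0,\dots,h_{N-1}$, called *cuts*, such that
$$d_k:=h_k(x^k)>0,\qquad x^{k+1}=P_{C_k}(x^k),\qquad C_k:=\{x\in C:h_j(x)\le0\text{ for }j\le k\}.$$
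A point $y$ *satisfies* cut $j$ if $h_j(y)\le0$. We denote the direction of $x^{k+1}-x^k$ by $c^k$.

In a run, $x^i$ satisfies every cut $j<i$. Moreover $h_k(x^{k+1})=0$, since otherwise the segment $[x^k,x^{k+1}]$ would contain a closer point of $C_k$.

**Lemma 2.3.** *There is $\Lambda=\Lambda(n)\ge1$ such that every run satisfies*
$$\sum_{j=i}^{l-1}\|x^{j+1}-x^j\|\le\Lambda\|x^l-x^i\|\qquad(i<l).$$

*Proof.* Lemma 2.1 gives $\|x^j-x^l\|\le\|x^i-x^l\|$ whenever $i\le j\le l$. So the sequence is self-contracted, and $\{x^i,\dots,x^l\}$ has diameter at most $2\|x^l-x^i\|$. By [5], which extends [10], the length of a possibly discontinuous self-contracted curve in $\mathbb R^n$ is at most a dimensional constant times its diameter. □

Our assumptions on the problem are:

(H1) $\mathrm{SOL}_D(F,C)\ne\emptyset$;

(H2) $\|\xi\|\le L$ for all $y\in C$ and $\xi\in F(y)$.

Under them, $G$ is finite, convex and $L$-Lipschitz, and $G\ge0$ on $C$. If $F$ is also hemicontinuous with compact convex values, then every dual solution solves GVI$(F,C)$ [7].

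## 3. Algorithm

**Algorithm 3.1.**

*Initialization:* Fix $x^0\in C$ and $\theta\in(0,1]$.

*Iteration Step:* If $G(x^k)=0$, stop. Otherwise find $z^k\in C$ and $\xi^k\in F(z^k)$ with
$$\langle\xi^k,x^k-z^k\rangle\ge\theta\,G(x^k).\tag{3.1}$$
Put $h_k(x)=\langle\xi^k,x-z^k\rangle$ and $H_k=\{h_k\le0\}$, and compute $x^{k+1}$ from (1.1).

**Remark 3.2.**

(i) Compared with [16], condition (3.1) replaces the linesearch, and the cut uses one element of $F(z^k)$ rather than the whole set. Cuts obtained from the dual gap are classical; see [11].

(ii) For an affine monotone mapping on a polytope, (3.1) requires an approximate solution of a concave quadratic program. In general it is a global problem. Using only values of $F$, finding a point with $G\le\varepsilon$ takes $\Omega(1/\varepsilon)$ evaluations even for $n=1$ [1, Proposition 1.15].

**Lemma 3.3.** *Under (H1) and (H2), Algorithm 3.1 is well defined. Its initial segments are runs, and $h_j(x^i)\le d_i/\theta$ for all steps $i,j$.*

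*Proof.* Each $h_j$ is a minorant of $G$. Hence $C_k\supset\mathrm{SOL}_D(F,C)\neq\emptyset$ and $h_j(x^i)\le G(x^i)\le d_i/\theta$. A pair satisfying (3.1) exists when $\theta<1$. The choice $\theta=1$ is allowed only when the suprema are attained. □

Both (3.1) and the accumulation of cuts matter.

**Example 3.4.** Let $C=[-1,1]$ and $F(x)=x^2$. The only dual solution is $-1$. Start the algorithm of [16], with its parameter $\mu$, at a point $x^0\in(0,1]$ with $\mu x^0<1$. It produces $x^{k+1}=x^k-\eta_k\mu(x^k)^2$ with $0<\eta_k\le1$. All iterates are positive, so the limit is not a dual solution.

**Example 3.5.** On $\mathbb R^2$, let $F=\partial\psi$, where $\psi(x)=\max\{0,\,x_1\sin\alpha+|x_2|\cos\alpha\}$ and $\alpha>0$ is small. Then $G=\psi$. Start at $(\cos\alpha,-\sin\alpha)$, use deepest cuts, and project only onto the newest halfspace. This gives $G(x^k)=\sin2\alpha\,\cos^k2\alpha$. Reaching $\varepsilon=\frac12\sin2\alpha$ takes order $\varepsilon^{-2}$ steps.

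## 4. Convergence analysis

In Lemmas 4.1 and 4.3 we consider a run satisfying
$$d_i\ge1,\qquad h_j(x^i)\le\kappa d_i,\qquad\|\nabla h_j\|\le M,\qquad\operatorname{diam}\{x^0,\dots,x^N\}\le1\tag{4.1}$$
for all $i,j<N$, where $\kappa\ge1$ and $M\ge2$. Then $d_i\le M$, and every step has length at least $1/M$.

**Lemma 4.1.** *Let $E$ be a set of steps and let $K\ge\kappa$. Call $j\in E$ balanced if $h_j(x^i)\ge-Kd_i$ for all $i\in E$ with $i<j$. The number of balanced steps is $O(\log M)$, with a constant depending only on $n$ and $K$.*

*Proof.* Put $u_i=(x^i-x^0,1)/(\sqrt2\,d_i)$, so that $\|u_i\|\le1$. The linear functional
$$\varphi_j(w,\tau)=\sqrt2\,\big(\langle\nabla h_j,w\rangle+\tau h_j(x^0)\big)$$
has norm at most $2M$ and satisfies $\varphi_j(u_i)=h_j(x^i)/d_i$.

For balanced $j$, let $S_j\subset\mathbb R^{n+1}$ be the convex hull of the centered ball of radius $1/(2M)$ and the points $\pm u_i$ with $i\le j$ balanced. Then $|\varphi_j|\le K$ on $S_j$. These sets increase and lie in the unit ball. So the balanced steps form $O(\log M)$ consecutive phases, in each of which $\operatorname{vol}S_j$ at most doubles.

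Consider a phase with first set $S$ and last set $S'$. For $i<j$ in it, $\varphi_i(u_i-u_j)\ge1$. Hence the sets $u_i+S/(2K)$ have disjoint interiors. They lie in $(1+1/(2K))S'$, so the phase has at most $2(2K+1)^{n+1}$ elements. □

An *interval* is a nonempty set of consecutive steps.

**Definition 4.2.** An interval $J\subset I$ is *$\eta$-straight in the interval $I$* if there are a unit vector $v$, an index $\pi\in I$ with $\pi<\min J$, and points $y^-,y^+\in C$ such that:

(a) $y^-$ satisfies all cuts $j<\min I$ and all cuts $j\in J$;

(b) $y^+$ satisfies all cuts $j\le\max J$;

(c) for $\min J\le l\le\max J+1$, the vectors $x^l-x^\pi$, $x^l-y^-$ and $y^+-x^l$ are nonzero, and their directions are within $\eta$ of $v$.

**Lemma 4.3.** *Assume (4.1). In any family of disjoint subintervals of $I$, all but $O(\log M)$ are $\eta$-straight in $I$. The constant depends only on $n,\kappa,\eta$.*

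*Proof.* Let $A$ be a large integer, depending only on $n$ and $\eta$. Write $\sigma_l=\sum_{j<l}\|x^{j+1}-x^j\|$ and $\delta(J)=\sigma_{\max J+1}-\sigma_{\min J}$.

Partition the unit sphere into finitely many cells of diameter at most $1/A$. The *type* of $J$ is the set of cells that contain the direction of $x^l-x^{\min J}$ for some $l$ with $\sigma_l-\sigma_{\min J}>A\delta(J)$. The number of types is bounded. It therefore suffices to treat intervals $J_1<J_2<\cdots$ of a single type.

Put $s_k=\min J_k$, $\tau_k=\sigma_{s_k}$, $\delta_k=\delta(J_k)$ and $m_k=\min_{j\in J_k}d_j$. Write $i\prec k$ if $\tau_k-\tau_i>A\delta_i$, and define
$$W_k=\max_{i\prec k}\frac{\tau_k-\tau_i}{m_i},\qquad\mu_k=\min_{i\prec k}m_i.$$
If there is no $i\prec k$, put $W_k=0$. Call $k$ *short* if $A\delta_k\le W_km_k$, and *long* otherwise.

*Step 1: there are $O(\log M)$ long indices.* Let $\omega_k=\delta_k/m_k\in[M^{-2},\Lambda]$. Arrange the long indices in $q$ consecutive groups of size $4A$, ignoring a remainder. For $u<q$, let $\Delta_u\in[1/M,\Lambda]$ be the increase of $\tau$ from the first member of group $u$ to the first member of group $u+1$. Let $\Omega_u$ be the minimum of $\omega_k$ over groups $u,\dots,q$. We claim that
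$$\Omega_{u+2}\ge4\Omega_u\Delta_{u+1}/\Delta_u\qquad(u\le q-2).\tag{4.2}$$

This is clear if $4\Delta_{u+1}\le\Delta_u$. Otherwise choose $i$ in group $u$ with $\delta_i\le\Delta_u/(4A)$. Every $k$ in group $u+2$ or later has $\tau_k-\tau_i\ge\Delta_{u+1}>A\delta_i$, so $i\prec k$. Since $k$ is long,
$$\omega_k>\frac{W_k}A\ge\frac{\omega_i\Delta_{u+1}}{A\delta_i}\ge\frac{4\Omega_u\Delta_{u+1}}{\Delta_u}.$$
This proves (4.2). Multiplying these inequalities gives $4^{q-2}\le\Lambda^3M^5$. Discard the long indices.

*Step 2: two further exclusions.* Where $W_k>0$, the sequence $W_k\in[M^{-2},\Lambda]$ is nondecreasing and $\mu_k\in[1,M]$ is nonincreasing. Split these indices into $O(\log M)$ phases in which each sequence changes by a factor of at most $2$.

Take a phase $[k_0,k_1]$ and an index $i\prec k_0$ with $m_i=\mu_{k_0}$. For every $k$ in the phase,
$$\sum_{k_0\le l<k_1}\delta_l\le\tau_{k_1}-\tau_i\le W_{k_1}\mu_{k_0}\le4W_k\mu_k.$$
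After discarding the last index and at most $4A$ others in each phase, we are left with indices satisfying
$$W_{k+1}\le2W_k,\qquad A\delta_k\le W_k\mu_k.\tag{4.3}$$

Next, let $E$ be the union of all short intervals, and put $K=(n+1)(A+n)\kappa$. Discard each $k$ for which $J_k$ contains a balanced step. By Lemma 4.1, we have discarded $O(\log M)$ indices in total.

*Step 3: every remaining $J_k$ is straight.* Let $i\prec k$ attain $W_k$. Put $\pi=s_i$, and write $x^{s_k}-x^\pi=\rho v$ with $\|v\|=1$. Lemma 2.3 and (4.3) give
$$\rho\ge W_km_i/\Lambda,\qquad\delta_i,\delta_k\le\Lambda\rho/A.$$
Choose $\pi'\in J_i$ with $d_{\pi'}=m_i$. Let $x$ be any of the points $x^l$ in Definition 4.2(c). Then $x-x^\pi$ and $x-x^{\pi'}$ have directions $v+O(1/A)$, with constants depending only on $n$. For $A\ge4\Lambda$ we also have
$$\|x-x^{\pi'}\|/d_{\pi'}\ge W_k/(2\Lambda).\tag{4.4}$$

The cell of $v$ belongs to the type of $J_i$, and hence to that of $J_k$. So there is an iterate $y^+$ after $J_k$ such that $y^+-x^{s_k}$ has length at least $A\delta_k/\Lambda$ and direction within $1/A$ of $v$. It satisfies (b), and $y^+-x$ has direction $v+O(1/A)$.

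It remains to construct $y^-$. Let $E'=\{j\in E:j\le\max J_k\}$. If $j\in E'$ belongs to $J_r$, then
$$\|x-x^j\|/d_j\le(\tau_{k+1}-\tau_r)/m_r\le W_{k+1}\le2W_k.\tag{4.5}$$
The middle inequality holds by definition when $r\prec k+1$, and because $r$ is short otherwise.

Among the vectors $(x^j,1)/d_j$, $j\in E'$, choose a basis of their span with maximal volume, that is, a barycentric spanner [2]. Let $B$ be its index set, so $|B|\le n+1$. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in this basis.

No step $j\in J_k$ is balanced. Hence, for each such $j$, some $l\in B$ has $|h_j(x^l)|/d_l>K/(n+1)$. By (4.1), this value of $h_j$ is negative.

Let $y^-$ be the convex combination of $x^{\pi'}$ and the points $x^l$, $l\in B$, with weights proportional to $A/d_{\pi'}$ and $1/d_l$. For $j\in J_k$, a positive multiple of $h_j(y^-)$ is at most
$$A\kappa+n\kappa-K/(n+1)=0.$$
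All indices used lie in $I$, so $y^-$ also satisfies the cuts before $I$. Finally, (4.4) and (4.5) show that $x-y^-$ has direction $v+O(1/A)$. Taking $A$ large gives (c). □

The next lemma determines the exponent. It does not use (4.1).

**Lemma 4.4.** *There is $\eta=\eta(n)>0$ with the following property. If $I_0\supset I_1\supset\dots\supset I_D$ are intervals of a run, each $\eta$-straight in the preceding one, then $D\le n(n-1)/2$.*

*Proof.* Suppose not, and put $D=n(n-1)/2+1$. For each $\nu\in\mathbb N$, take a run with such a chain for $\eta=1/\nu$. We take all limits along a fixed free ultrafilter on $\mathbb N$, so that bounded sequences converge, and we suppress $\nu$.

Let $\pi_i,y_i^\pm$ be the data for $I_i$, and let $v_i$ be the limit of its unit vectors. A *limit direction of $I_d$* is a vector $c=\lim c^k$, where $k=k(\nu)\in I_d$.

*Step 1: a Radon argument.* Fix such steps $k$ and put $x=x^{k+1}$. Let $\mathcal K$ be the set of limits of bounded sequences $\lambda(y-x)$ with $\lambda\ge0$ and $y\in C_k$. By Lemma 2.1,
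$$\langle c,w\rangle\ge0\qquad(w\in\mathcal K).\tag{4.6}$$

Suppose that $w_r=\lim\lambda_r(y_r-x)$ for $r=0,\dots,n$, where $\lambda_r\ge0$ and $y_r\in C$. Suppose also that each cut $j\le k$ is violated by at most one $y_r$. Then there is $\alpha\ne0$ with
$$\sum_r\alpha_r^+w_r=\sum_r\alpha_r^-w_r\in\mathcal K,\tag{4.7}$$
where $\alpha_r^\pm=\max\{\pm\alpha_r,0\}$.

Indeed, for each $\nu$ choose a linear dependence among the vectors $\lambda_r(y_r-x)$ with $\sum|\alpha_r|=1$. Let $w$ be the common value of its positive and negative parts. For each cut, one of the two parts involves only points satisfying that cut. Hence $x+\tau w\in C_k$ for small $\tau>0$. Passing to the limit proves (4.7).

We shall use the following vectors in (4.7).

- For $i\le d$, the point $y_i^+$ gives $v_i$ and violates no cut $j\le k$. In particular, $\langle c,v_i\rangle\ge0$.
- For $i\le d$, the point $y_i^-$ gives $-v_i$. Among the cuts $j\le k$, it can violate only those with $\min I_{i-1}\le j<\min I_i$.
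- An iterate with index in $I_d$ can violate only cuts $j\ge\min I_d$. The iterate $x^k$ gives $-c$.

These ranges of cuts are pairwise disjoint.

*Step 2: a dimension bound.* Let $S=\{i\le d:\langle c,v_i\rangle>0\}$. Choose $Z\subset\{1,\dots,d\}\setminus S$ so that $(v_i)_{i\in Z}$ is a basis of the span of the $v_i$, $i\le d$, orthogonal to $c$. We claim that
$$|S|+|Z|\le n-1,\tag{4.8}$$
and that equality implies
$$\mathcal K\subset\operatorname{cone}\{c,\ v_i:i\in S\}+\operatorname{span}\{v_i:i\in Z\}.\tag{4.9}$$

Consider the list consisting of $-c$, the vectors $-v_i$ for $i\in S$, and the vectors $v_i$ for $i\in Z$. If one side of (4.7) uses only this list, then by (4.6) it uses only vectors indexed by $Z$. Since those are independent, this cannot happen on both sides. So the list has at most $n$ members, which is (4.8).

If it has exactly $n$ members, adjoin any $w\in\mathcal K$ and apply (4.7). The coefficient of $w$ must be nonzero, and the opposite side uses only vectors indexed by $Z$. Solving for $w$ gives (4.9).

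Applying (4.8) with $d=D$ shows that $v_1,\dots,v_D$ span a space of dimension at most $n-1$.

*Step 3: an extremal subspace.* For a subspace $U$, let $f(U)=\#\{i:v_i\in U\}$. Put $g(r)=\sum_{j=1}^r(n-j)$, which is strictly increasing for $0\le r\le n-1$. Since $D>g(n-1)$, there is a subspace $U$, spanned by some of the $v_i$, with $f(U)>g(\dim U)$. Choose one of least dimension $r$. Then $1\le r\le n-1$. Let $e$ be the last index with $v_e\in U$.

By Lemma 2.3 and Definition 4.2(c), there are steps $k$ with
$$\pi_e\le k<\min I_e,\qquad\lim\langle c^k,v_e\rangle\ge1/\Lambda.\tag{4.10}$$
So $I_{e-1}$ has a limit direction $c$ with $P_Uc\ne0$. For any such $c$, define
$$U'=\operatorname{span}\{v_i\in U:i<e,\ \langle c,v_i\rangle=0\},\qquad S'=\{i<e:v_i\in U,\ \langle c,v_i\rangle>0\},$$
and put $r'=\dim U'\le r-1$. Let $\chi=1$ if some $v_i$ with $i<e$ lies outside $U$, and $\chi=0$ otherwise. By (4.8), $|S'|+r'+\chi\le n-1$. The minimality of $r$ now gives
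$$g(r)+1\le f(U)\le|S'|+f(U')+1\le(n-1-r'-\chi)+g(r')+1=g(r'+1)+1-\chi.$$
Equality must hold throughout. Therefore
$$v_1,\dots,v_e\in U,\quad U'=U\cap c^\perp,\quad v_e\notin U',\quad|S'|=n-r,\quad f(U')=g(r-1).\tag{4.11}$$
In particular, (4.8) is an equality for $d=e-1$.

The hyperplane $U'$ of $U$ does not depend on $c$. A different one, $U''$, would share at most $g(r-2)$ of the $v_i$ with $U'$. Then at least $g(r-1)-g(r-2)=n-r+1$ indices $i<e$ would have $v_i\notin U'$, contrary to (4.11).

Since $S'\ne\emptyset$, every nonzero $P_Uc$ is thus a positive multiple of one unit vector $u\in U$. By (4.10), $\gamma:=\langle u,v_e\rangle>0$.

Every limit direction of $I_e$ is orthogonal to $U$. Otherwise (4.11) would apply to it, and (4.8) would fail for $d=e$.

*Step 4: the last step with a component in $U$.* Put $s=\min I_e$. Let $k$ be the last step before $s$ with $\|P_Uc^k\|\ge\gamma/(2\Lambda)$. By (4.10), it exists and satisfies $k\ge\pi_e$ on a set of $\nu$ in the ultrafilter. Apply Steps 1 and 2 to this $k$, with $d=e-1$. By (4.9) and (4.11),
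$$\langle u,w\rangle\ge0\qquad(w\in\mathcal K).\tag{4.12}$$

Let $a\in\mathcal K$ be the limit of the directions of $x^{s+1}-x^{k+1}$. The directions of steps $k+1,\dots,s$ all have projections onto $U$ of norm below $\gamma/(2\Lambda)$. Hence Lemma 2.3 gives $\|P_Ua\|\le\gamma/2$. In particular, $a\notin U$.

By Definition 4.2(c) and self-contractedness,
$$\lim\frac{x^{\pi_e}-x^{k+1}}{\|x^{\pi_e}-x^{s+1}\|}=-v_e+\rho a\qquad\text{for some }\rho\in[0,1].$$
Apply (4.7) to this vector, to $a$, and to the $n-1$ vectors $-v_i$ $(i\in S)$ and $v_i$ $(i\in Z)$. We obtain a nontrivial relation
$$\beta(-v_e+\rho a)+\alpha a-\sum_S\alpha_iv_i+\sum_Z\alpha_iv_i=0,$$
in which we may assume $\beta\ge0$. Since $a\notin U$, we have $\alpha=-\beta\rho$. Taking the inner product with $u$ gives
$$\sum_S\alpha_i^-\langle u,v_i\rangle=\beta\gamma+\sum_S\alpha_i^+\langle u,v_i\rangle.$$
The negative part of the relation belongs to $\mathcal K$, so (4.12) gives
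$$\sum_S\alpha_i^-\langle u,v_i\rangle\le\beta\rho\langle u,a\rangle\le\beta\gamma/2.$$
Here $\langle u,v_i\rangle>0$ for $i\in S$. It follows that $\beta=\alpha=0$ and that $\alpha_i=0$ for $i\in S$. What remains is a nontrivial relation among the independent vectors $v_i$, $i\in Z$, a contradiction. □

**Theorem 4.5.** *Assume (H1) and (H2), and let $R=\operatorname{dist}(x^0,\mathrm{SOL}_D(F,C))$. Algorithm 3.1 either stops at a dual solution or converges to one. For every $\varepsilon>0$, some iterate satisfies $G(x^k)\le\varepsilon$ with*
$$k\le K(n,\theta)\log^{p(n)}(2+LR/\varepsilon).$$

*Proof.* By Lemma 2.1, the distance to each dual solution is nonincreasing, and $\sum\|x^{k+1}-x^k\|^2\le R^2$. If the algorithm does not stop, then
$$\theta G(x^k)\le d_k\le L\|x^{k+1}-x^k\|\to0.$$
So the bounded sequence $(x^k)$ has a cluster point in $\mathrm{SOL}_D(F,C)$. The distance to that point is nonincreasing, and hence tends to zero.

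Suppose that $G(x^k)>\varepsilon$ for all $k<N$. The iterates have diameter at most $2R$. By Lemma 3.3, after rescaling the run satisfies (4.1) with $\kappa=1/\theta$ and $M=2+2LR/(\theta\varepsilon)$. Take $\eta$ from Lemma 4.4, and let $B=O(\log M)$ be the bound in Lemma 4.3.

Partition an interval $I$ from left to right. Remove the longest initial segment that is $\eta$-straight in $I$, if there is one. Then remove one more step, if any remain, and repeat. Each single step, together with the segment just removed, forms an interval that is not straight. These intervals are disjoint. Thus $I$ splits into at most $B$ single steps and $B+1$ straight intervals.

Apply this to $[0,N-1]$, and then recursively to each straight interval. By Lemma 4.4, only single steps remain after $n(n-1)/2+1$ rounds. Hence $N\le(2B+1)^{p(n)}$. □

## 5. Sharpness of the rate

All objects in this section depend on an integer $T\ge2$. A positive number is *moderate* if it lies between $e^{-cT}$ and $e^{cT}$, where $c$ depends only on the dimension.

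A run is *moderate* if $N$, $\|x^k\|$ and $\|\nabla h_j\|$ have a common moderate upper bound, and there is a unit *descent vector* $z$ for which the numbers $-\langle\nabla h_j,z\rangle$ have a common moderate lower bound. A run is *greedy* if
$$h_k(x^k)\ge1+\max\{0,\ h_j(x^k):j\ne k\}\qquad(k<N).$$

We begin with polyhedra that have a least element, a property studied in [4].

**Lemma 5.1.** *For every $m\ge1$ there is a moderate greedy run in $[1,\infty)^m$, starting at $(1,\dots,1)$ and of length at least $T^m$, such that:*

*(i) $x^{k+1}$ is the coordinatewise least point of $C_k$;*

*(ii) the last coordinates of the iterates are strictly increasing integers;*

*(iii) the descent vector has moderate positive coordinates.*

*Proof.* For $m=1$, use the cuts $3^{T+1-r}(1+r-x)$ for $r=1,\dots,T$.

Suppose that the run in dimension $m$ has iterates $w^0,\dots,w^N$ and cuts $q_k$. Write $u=w_m$, $u_k=w^k_m$ and $\omega_r=3^{T+1-r}\max_kq_k(w^k)$. Add a coordinate $s$ and, for $k<N$ and $1\le r\le T$, the *upper cuts*
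$$h_{k,r}=\omega_r\big(A_{k,r}(u)-s\big),\qquad A_{k,r}(u)=Tu^2-T(u-u_k)^2+r.$$
Each $A_{k,r}$ is affine and increasing. Call the $q_k$ *lower cuts*, and use the order
$$h_{0,1},\dots,h_{0,T},\ q_0,\ h_{1,1},\dots,h_{1,T},\ q_1,\ \dots$$

After $h_{k,r}$, the least feasible point is $(w^k,Tu_k^2+r)$. After $q_k$, it is $(w^{k+1},A_{k,T}(u_{k+1}))$, and
$$Tu_k^2+T<A_{k,T}(u_{k+1})\le Tu_{k+1}^2.$$
Each of these points dominates its predecessor coordinatewise, so it is the required projection. At each of them, the latest upper cut vanishes and all earlier upper cuts are at most $-1$.

When $h_{k,r}$ is due, its value is $\omega_r\Delta$ with $\Delta\ge1$, and $\Delta=1$ if $r>1$. At that point the other cuts satisfy:

- $h_{k',r'}\le0$ if $r'<r$;
- $h_{k',r}\le\omega_r(\Delta-T)$ if $k'\ne k$;
- $h_{k',r'}\le\omega_r3^{r-r'}(\Delta+r'-r)\le\frac23\omega_r\Delta$ if $r'>r$;
- every lower cut is at most $\omega_r/3$.

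When $q_k$ is due, all upper cuts are nonpositive. Thus the run is greedy, and its length is $(T+1)N$. Its coordinates are polynomially bounded in $T$ and its weights are moderate. To obtain a descent vector, append the coordinate $2Tu_N+1$ to the old one and normalize. □

**Lemma 5.2.** *For every $n\ge1$ there is a moderate greedy run in $C=\mathbb R^n$ of length at least $2^{-n}T^{p(n)}$.*

*Proof.* We first note how to remove constraints $x_l\ge\alpha$, $l\le m$. Assume that $\alpha$ is moderate, that these constraints are active at $x^0$, and that the descent vector has moderate positive entries in these coordinates. Start with these coordinates equal to zero, and prepend the cuts $\alpha-x_l$. Choosing moderate weights for them in reverse order preserves greediness. With Lemma 5.1, this settles $n=1,2$.

Let $n\ge3$ and $m=n-2$. Let $\mathcal B$ be the run already constructed in $\mathbb R^{n-1}$. There is a moderate $\sigma\le1$ such that each inner unit normal $-\nabla h/\|\nabla h\|$ of $\mathcal B$ has inner product at least $\sigma$ with its descent vector.

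*Step 1: a bent base run.* Take the run of Lemma 5.1 in dimension $m+1$, and denote its iterates by $(w^i,\bar s_i)$, $0\le i\le N$. Let $j(i)\le i$ be the latest step that uses an upper cut.

For a parameter $\alpha\in(0,1]$ fixed below, write points of $\mathbb R^n$ as $(\alpha w,s,t)$ and impose $w\ge(1,\dots,1)$. Keep the lower cuts as functions of $w$. In the upper cut of step $j$, replace $s$ by $s+\beta_jt$. Here $\beta_j=(j+1)\beta$, and $\beta$ is moderate with $\omega_1N^2\beta^2\bar s_N\le1/4$.

Define $y^i=(\alpha w^i,s_i,t_i)$ by $(s_0,t_0)=(1,0)$ and
$$(s_{i+1},t_{i+1})=(s_i,t_i)+\lambda_i(1,\beta_{j(i)}),\qquad s_{i+1}+\beta_{j(i)}t_{i+1}=\bar s_{i+1}.$$
Since $\bar s_{i+1}\ge\bar s_i+1$, induction gives, for all $j<N$,
$$\lambda_i\ge\tfrac12,\qquad0\le t_i\le N\beta\bar s_N,\qquad|s_i+\beta_jt_i-\bar s_i|\le N^2\beta^2\bar s_N.$$
So the value of each cut at each iterate changes by at most $1/4$. The latest upper cut still vanishes at $y^{i+1}$, and this point is feasible.

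Every point feasible after step $i$ has $w\ge w^{i+1}$, and therefore $s+\beta_{j(i)}t\ge\bar s_{i+1}$. Thus $y^{i+1}$ minimizes the distance from $y^i$ separately in the first $m$ and in the last two coordinates. We have obtained a run, which is greedy with margin $1/2$ in place of $1$.

*Step 2: local vectors.* Call $i$ a *site* if steps $i-1$ and $i$ both use upper cuts. There are at least $(T-1)T^m$ sites. At a site, let $e$ and $e'$ be the directions of $(0,1,\beta_{i-1})$ and $(0,-\beta_{i-1},1)$. Then $y^{i-1}-y^i=-\lambda e$ with $\lambda\ge1/2$. Since the slopes $\beta_j$ increase,
$$\langle e',y^l-y^i\rangle\ge\beta/4\qquad(l\ne i-1,i).\tag{5.1}$$

Write the cut of step $i-1$ as $\langle b,y-y^i\rangle\ge0$. Here $b$ is $e$ minus $\zeta/\alpha$ times the $m$-th coordinate vector, and $\zeta$ is moderate and independent of $\alpha$. Let $z\in\mathbb R^m$ be the descent vector of the lower cuts, and put $o=(\alpha z/(\zeta z_m),0,0)$. Then $\langle b,o\rangle=-1$.

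There is a moderate $K\ge1$, independent of $\alpha$ and of the site, such that every $Y=y^l-y^i$ satisfies $\|Y\|\le K$ and $|\langle b,Y\rangle|\le K$, and such that $o$ and the $\mathbb R^m$-component of $Y$ have norm at most $\alpha K$. Set
$$\eta=\frac\beta{20K},\qquad\alpha=\frac{\sigma\eta}{8K},$$
and define
$$a=e'+\eta(e+o),\qquad g_1=a-2\eta b,\qquad g_2=e'-\eta(e+2o),\qquad g_3=e'-\eta e.$$
Direct calculation gives
$$\langle b,a\rangle=0,\qquad\langle g_1,a\rangle\ge1,\qquad\langle b,g_2\rangle=\eta,\qquad\langle g_1,g_2\rangle\ge\tfrac12.\tag{5.2}$$
Moreover,
$$\langle g_r,y^l-y^i\rangle\ge\eta/2\qquad(r=1,2,3,\ l\ne i).\tag{5.3}$$
For $l=i-1$ this follows from $\langle g_r,e\rangle=-\eta$. For the other $l$, (5.1) gives the lower bound $\beta/4-4\eta K\ge\eta$.

Map $\mathbb R^{n-1}$ by a linear isometry onto $\mathbb R^m\oplus\mathbb Rg_3$, sending the descent vector of $\mathcal B$ to the direction of $g_3$. Extend the cuts of $\mathcal B$ to be constant in the orthogonal direction. Their inner unit normals $g$ satisfy
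$$\langle g,y^l-y^i\rangle\ge\sigma\eta/4-\alpha K=\sigma\eta/8\quad(l\ne i),\qquad\langle g,g_2\rangle\ge\sigma-2\eta\alpha K>0.\tag{5.4}$$

*Step 3: insertion.* Choose moderate numbers $\delta_1$, $\delta_2/\delta_1$ and $\delta_3/\delta_2$ sufficiently small, in this order. Suppose that the run arrives at site $i$ at a point $x$ near $y^i$. Before base step $i$, insert:

1. the cut $\langle g_1,x'-y\rangle\le0$, where $x'=x+\delta_1a$;
2. the cut $\langle g_2,x''-y\rangle\le0$, where $x''=x'+\delta_2g_2$;
3. the above copy of $\mathcal B$, scaled by $\delta_3$ and translated to start at $x''$.

We show by induction that the projections are $x'$, $x''$ and the points of the copy. We also show that all points visited between base steps $i-1$ and $i$ lie within $4i\delta_1$ of $y^i$.

By (5.3) and (5.4), for small $\delta_1$ the cuts inserted at site $i$ are strictly satisfied within distance $4N\delta_1$ of every $y^l$ with $l\ne i$. Projection onto the base constraints is nonexpansive, so it does not increase the accumulated error. Its result therefore satisfies all previously inserted cuts, and is the true projection.

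Now consider one insertion. Cuts from other sites, and upper cuts before the latest, are strictly satisfied throughout it. The latest base cut is active at $x$. By (5.2), it is also active at $x'$. Moving along $a$ gives moderate slack in all lower cuts used so far and in the constraints on $w$. Thus $x'$ is feasible. Since $a=g_1+2\eta b$ is a nonnegative combination of active inner normals, $x'$ is the projection of $x$.

The point $x''$ is the projection of $x'$ onto the second inserted halfspace. By (5.2), it has moderate slack in the two cuts that were active at $x'$. It keeps slack in the others because $\delta_2/\delta_1$ is small.

Finally, each step of the copy of $\mathcal B$ is a nonnegative combination of its inner normals. By (5.4), the copy stays in the second inserted halfspace. It satisfies all other earlier constraints because $\delta_3/\delta_2$ is small. Its points are therefore the true projections. The whole insertion stays within $4\delta_1$ of $x$, which completes the induction.

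*Step 4: weights.* When a base cut is due, all inserted cuts are nonpositive, and its margin is at least $1/4$ for small $\delta_1$. During an insertion, cuts from other sites are nonpositive, and the base cuts have a moderate upper bound.

Multiply the cuts of each copy of $\mathcal B$ by a common moderate weight, large enough to make its steps greedy. Then choose a moderate weight for the second inserted cut, and then for the first, to make their steps greedy. These two cuts are nonpositive at all subsequent iterates. Multiplying all cuts by $4$ now gives a greedy run.

The inner normal of every upper or inserted cut has a moderate positive $t$-component. Hence the direction of $(\vartheta z,0,1)$ is a descent vector for a sufficiently small moderate $\vartheta$. Remove the constraints on $w$ as at the start of the proof.

We made a bounded number of successive choices, each subject to moderate bounds that are uniform over the sites. So the run is moderate. Its length is at least $\frac12T^{n-1}$ times that of $\mathcal B$, and $p(n)=p(n-1)+n-1$. □

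**Theorem 5.3.** *For every $n\ge1$ there is $c_n>0$ with the following property. For every sufficiently small $\varepsilon>0$, there is a Lipschitz single-valued mapping $F$ on the closed unit ball $C\subset\mathbb R^n$ that satisfies (H1) and (H2) with $L=1$, and for which Algorithm 3.1 with $x^0=0$ and $\theta=1$ gives*
$$G(x^k)>\varepsilon\qquad\text{for all }k\le c_n\log^{p(n)}(1/\varepsilon).$$
*At each of these iterations, the choice of $z^k$ is unique.*

*Proof.* Take the run of Lemma 5.2, with descent vector $z$, and put $L=\max_j\|\nabla h_j\|$. Its points are at mutual distance at least $1/L$. Define
$$F(y)=\sum_{j<N}\max\{0,\,1-2L\|y-x^{j+1}\|\}\,\nabla h_j.$$
At most one term is nonzero at any point, so $F$ is Lipschitz and $\|F\|\le L$. If $\tau=2L\|y-x^{j+1}\|\le1$, then $h_j(x^{j+1})=0$ gives
$$\langle F(y),x-y\rangle=(1-\tau)\big(h_j(x)-h_j(y)\big)\le(1-\tau)\big(h_j(x)+\tau/2\big).\tag{5.5}$$

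For $x=x^k$ with $k<N$, greediness shows that the unique maximizer is $y=x^{k+1}$. The resulting cut is $h_k$, and $G(x^k)=d_k\ge1$.

For a moderate $\lambda$, the point $x^*=x^N+\lambda z$ satisfies $h_j(x^*)\le-1$ for all $j$. By (5.5), it is a dual solution. Let $C$ be a ball about $x^0$, of moderate radius $R$, containing $x^*$ and all iterates. Restricting to $C$ changes neither the projections nor the maximizers.

After translating and rescaling so that $L=R=1$, the gap is at least $e^{-cT}$ for at least $2^{-n}T^{p(n)}$ iterations. Take $T=\lfloor c^{-1}\log(1/\varepsilon)\rfloor-1$. □

Deepest cuts are admissible for every $\theta$, so Theorem 4.5 is sharp for every $\theta\in(0,1]$.

**Corollary 5.4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, with known minimum value $f^*$ on $C$ and a minimizer within distance $R$ of $x^0\in C$. Apply (1.1) with*
$$H_j=\{x:f(x^j)+\langle g^j,x-x^j\rangle\le f^*\},\qquad g^j\in\partial f(x^j).$$
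*For fixed $n$, the worst-case number of iterations until $f(x^k)\le f^*+\varepsilon$ first holds is $\Theta(\log^{p(n)}(LR/\varepsilon))$ as $LR/\varepsilon\to\infty$.*

*Proof.* The cuts are minorants of $f-f^*$ and are exact at their own iterates. The counting argument of Theorem 4.5 therefore applies with $\kappa=1$. For the lower bound, take $f=\max\{0,h_0,\dots,h_{N-1}\}$ for the run of Lemma 5.2. Then $f^*=0$ and $\partial f(x^k)=\{\nabla h_k\}$ for $k<N$. Rescale as in Theorem 5.3. □

## 6. Concluding remarks

For bounded mappings with a dual solution and cuts satisfying (3.1), step (1.1) converges to a dual solution. In fixed dimension, its worst-case best gap after $N$ steps is $LR\exp(-\Theta(N^{1/p(n)}))$, where $p(n)=1+n(n-1)/2$. For these cuts, this measures the acceleration anticipated in [16].

The estimate concerns the best iterate, and it does not apply to Armijo cuts. The constant $K(n,\theta)$ is not explicit, because Lemma 4.4 uses compactness. The mappings in Theorem 5.3 depend on $\varepsilon$ and are not monotone. We do not know whether monotonicity lowers the exponent.
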